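# A SHARP INNER TOLERANCE FOR NONLINEAR INEXACT UZAWA ALGORITHMS AT NONDIFFERENTIABLE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a nonlinear inexact Uzawa algorithm for strongly convex minimization with linear constraints, when the gradient of the objective is Lipschitzian and semismooth but possibly not differentiable at the solution. The inner iteration reduces its energy error by a factor $\delta^2\in(0,1)$. The outer iteration uses a fixed preconditioner and a steepest descent parameter, computed from a generalized Jacobian and damped by $\theta\in(0,1]$. It needs no line search and no eigenvalue estimates. When the preconditioner and the parameter are evaluated exactly, the algorithm is shown to converge locally on all such problems if and only if $\delta\le(1-\theta)^2/(1+\theta)^2$. The threshold is $1/9$ for the customary choice $\theta=1/2$, however large the jump of the Jacobian is. The sharp threshold is also found for an inexactly computed parameter. The preconditioner may be applied with a relative error of order $\kappa^{-1/2}$, where $\kappa$ measures the conditioning of the preconditioned Schur complements at the solution, and this order cannot be improved.

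**Key words.** nonlinear saddle-point problems, inexact Uzawa algorithm, semismooth mappings, inner tolerance

**AMS subject classifications.** 65K10, 65H10, 65F10, 90C25

## 1. Introduction.

We consider the nonlinear saddle-point system

$$F(x)+By=f,\qquad B^tx=g, \tag{1.1}$$

where $B$ is an $n\times m$ matrix of rank $m$ and $F=\nabla J$ for a strongly convex function $J$ on $R^n$. This is the optimality system for minimizing $J(x)-(f,x)$ subject to $B^tx=g$. Our interest is in problems whose solution lies on a kink of $F$. A typical case is the penalized mapping $F(x)=Ax+c\max(x,0)$ when some component of the solution vanishes. The jump of the Jacobian then grows with the penalty parameter $c$.

An inexact Uzawa algorithm solves the first equation of (1.1) approximately, starting from the previous iterate, and then updates $y$. For linear $F$, nonlinear inner solvers of fixed accuracy were analyzed by Bramble, Pasciak, and Vassilev [2]. Hu and Zou [8] introduced a steepest descent relaxation parameter damped by $1/2$. This removes the need for eigenvalue estimates, and any inner tolerance below $1/3$ is sufficient. In [9] they extended the method to (1.1) and proved local convergence with the same bound $1/3$. Further sufficient conditions for nonlinear problems were given in [10], [11].

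The algorithm of [9] is formulated with generalized Jacobians and is intended for nondifferentiable $F$. Its analysis, however, assumes a Lipschitz condition [9, (3.16)] for all elements of $\partial F(\xi)$ and $\partial F(\eta)$. Taking $\xi=\eta$ there shows that $\partial F$ is single-valued, so that $F$ is continuously differentiable. The known results that do allow kinks use more information. Chen [4] proved global convergence under conditions that tie the parameters to the problem. The algorithms in [1], [3] take their parameters from Lipschitz and monotonicity constants, and the Schur–Newton method of [6] is globalized by a step size search. Likewise, the local theory of inexact semismooth Newton methods [12] asks for forcing terms that are small in a problem-dependent sense.

This suggests the following question, which to our knowledge has not been addressed. *Does the algorithm of Hu and Zou admit a problem-independent inner tolerance at a kink, and if so, what is the largest one?* One might expect a negative answer. A step length computed on one side of a kink can be too long on the other side by an arbitrary factor, so the dual objective need not decrease.

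We show that the answer is affirmative if the Schur complement preconditioner is kept fixed and applied accurately enough, and if the inner accuracy is measured by the reduction $\delta^2$ of the energy error. With damping $\theta$ and an exact outer step, the condition for local convergence on all problems is precisely

$$\delta\le\Big(\frac{1-\theta}{1+\theta}\Big)^2. \tag{1.2}$$

Damping is therefore indispensable, since no positive tolerance works for $\theta=1$. Above the threshold the algorithm can diverge on a scalar problem with a single kink. It can also diverge when every inner step is an exact line search.

We also examine the other ingredients. The residual test used in [9] admits no problem-independent tolerance at a kink, and neither does the inner iteration that applies the preconditioner. For the latter we find the correct order of the tolerance.

The proof measures the multiplier error in the norm of the preconditioner rather than in an energy norm. This device is familiar from Polyak's step size [13] and from the Euclidean error monotonicity of conjugate gradients [7]. The new difficulty is that the inner error is inherited from step to step, while the energy may jump by an arbitrary factor. We handle it by an invariant region and a second Lyapunov function for its complement.

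Section 2 states the algorithm and the main results and proves convergence. Section 3 proves the sharpness of the threshold. Section 4 gives examples concerning the remaining assumptions.

## 2. A nonlinear inexact Uzawa algorithm for semismooth saddle-point problems.

### 2.1. Notation and assumptions.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|v\|_M=(Mv,v)^{1/2}$ for a symmetric positive definite (SPD) matrix $M$. The convex conjugate of a function $j$ is $j^*(p)=\sup_u\{(p,u)-j(u)\}$. Our first assumption is the following.

**(A1)** $F=\nabla J$ is Lipschitzian with constant $L$ and strongly monotone with modulus $\mu>0$.

Then (1.1) has a unique solution $\{x,y\}$. The generalized Jacobian $\partial F$ of Clarke [5] has a closed graph, and its elements are symmetric matrices with $\mu I\le V\le LI$. We also assume semismoothness [14], at the solution only.

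**(A2)** The directional derivative $F'(x;u)$ exists for every $u$, and

$$\sup_{V\in\partial F(x+h)}\|F(x+h)-F(x)-Vh\|=o(\|h\|)\qquad\text{as }h\to0 .$$

Continuous piecewise linear mappings satisfy (A2).

Let $H$ be any fixed $m\times m$ SPD matrix. Let $0<\lambda\le\Lambda$ be the best constants such that

$$\lambda H\le B^tV^{-1}B\le\Lambda H\qquad\forall\,V\in\partial F(x), \tag{2.1}$$

and put $\kappa=\Lambda/\lambda$. For the choice $H=B^t\hat A^{-1}B$ proposed in [9], we have $\kappa\le\overline c/\underline c$ whenever $\underline c\hat A\le V\le\overline c\hat A$ for all $V\in\partial F(x)$.

### 2.2. Properties of $J$ near the solution.

For $t>0$ define

$$j_t(u)=t^{-2}\big[J(x+tu)-J(x)-t(F(x),u)\big].$$

**Lemma 2.1.** *Assume* (A1) *and* (A2). *As $t\to0$, the functions $j_t$, $\nabla j_t$, and $j_t^*$ converge, uniformly on bounded sets, to $j$, $\nabla j=F'(x;\cdot)$, and $j^*$. Here $j$ is convex and positively homogeneous of degree two, and $\mu\|u\|^2\le2j(u)\le L\|u\|^2$. If $V_t\in\partial F(x+tu_t)$, and $u_t\to u$ and $V_t\to V$ along a sequence $t\to0$, then*

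$$V\in\partial F(x),\qquad Vu=\nabla j(u),\qquad (Vu,u)=2j(u). \tag{2.2}$$

*Moreover, for all $p,u\in R^n$ and $e\in R^m$,*

$$(p,u)\le\sqrt{2j^*(p)}\,\sqrt{2j(u)},\qquad \lambda\|e\|_H^2\le2j^*(Be)\le\Lambda\|e\|_H^2. \tag{2.3}$$

*Proof.* The mappings $\nabla j_t(u)=t^{-1}(F(x+tu)-F(x))$ are $L$-Lipschitzian and $\mu$-strongly monotone, and they vanish at $0$. They converge pointwise, hence uniformly on bounded sets, to the positively homogeneous mapping $F'(x;\cdot)$. Integration gives the assertions on $j$. The suprema defining $j_t^*(p)$ and $j^*(p)$ are attained in the ball $\|u\|\le\|p\|/\mu$, so the conjugates converge as well. The three relations in (2.2) follow from the closedness of the graph of $\partial F$, from (A2), and from Euler's identity, respectively.

Minimizing the right-hand side of $(p,u)\le s^2j^*(p)+s^{-2}j(u)$ over $s>0$ gives the first inequality in (2.3). For the others, let $u$ solve $\nabla j(u)=Be$. By (2.2) with $u_t=u$, there is $V\in\partial F(x)$ with $Vu=Be$. Then $2j^*(Be)=(V^{-1}Be,Be)$, and (2.1) applies. □

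### 2.3. The algorithm and its convergence.

Fix a damping parameter $\theta\in(0,1]$ and tolerances $\delta\in(0,1)$ and $\gamma,\delta_g\in[0,1)$. For an iterate $y_i$, set $G_i(\xi)=J(\xi)+(By_i-f,\xi)$.

**Algorithm 2.1.** *Given $\{x_0,y_0\}$, do the following for $i=0,1,\dots$.*

Step 1. *Find $x_{i+1}$ such that*

$$G_i(x_{i+1})-\min G_i\le\delta^2\big(G_i(x_i)-\min G_i\big). \tag{2.4}$$

Step 2. *Set $g_i=B^tx_{i+1}-g$ and choose $A_{i+1}\in\partial F(x_{i+1})$. Find $d_i$ and $w_i$ such that*

$$\|d_i-H^{-1}g_i\|_H\le\delta_g\|H^{-1}g_i\|_H, \tag{2.5}$$

$$\|w_i-A_{i+1}^{-1}Bd_i\|_{A_{i+1}}\le\gamma\|A_{i+1}^{-1}Bd_i\|_{A_{i+1}}. \tag{2.6}$$

*With $\tau_i=(g_i,d_i)/(w_i,Bd_i)$, or $\tau_i=1$ if $d_i=0$, put $y_{i+1}=y_i+\theta\tau_id_i$.*

For $\theta=1/2$ this is Algorithm 3.1 of [9] with two changes. The matrix $H$ does not depend on $i$, and (2.4) replaces the residual test

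$$\|F(x_{i+1})+By_i-f\|_{A^{-1}}\le\delta_0\|F(x_i)+By_i-f\|_{A^{-1}}, \tag{2.7}$$

where $A$ is a Jacobian at the solution. For linear $F$ the two tests coincide, with $\delta=\delta_0$. For nonlinear $F$, (2.4) is the type of estimate that the inner solver of [9] actually provides; see [9, Lemma 3.3].

Define

$$\theta_-=\frac{\theta}{1+\gamma},\qquad\theta_+=\frac{\theta}{1-\gamma},\qquad q=\frac{1-\theta_+}{1+\theta_+},\qquad E_i=\|x_i-x\|+\|y-y_i\|_H .$$

The proof of the following theorem is given in section 2.4.

**Theorem 2.2.** *Assume* (A1) *and* (A2). *Suppose that*

$$\theta_+<1\quad\text{and}\quad\delta\le q^2, \tag{2.8}$$

$$\kappa\,\delta_g^2<(1-q^2)\big(1-(1+\delta_g)\theta_+\big). \tag{2.9}$$

*Put*

$$\sigma=1-q^2-\frac{\kappa\delta_g^2}{1-(1+\delta_g)\theta_+}>0,\qquad\rho=\Big(1-\frac{\sigma\theta_-}{(1+\delta_g)\kappa}\Big)^{1/2}<1 .$$

*Then for each $\hat\rho\in(\rho,1)$ there are $C,\varepsilon>0$ such that every sequence generated by Algorithm 2.1 with $E_0\le\varepsilon$ satisfies*

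$$E_i\le C\hat\rho^{\,i}E_0,\qquad i=0,1,\dots. \tag{2.10}$$

*If $u\mapsto F(x+u)-F(x)$ is positively homogeneous of degree one, then* (2.10) *holds with $\hat\rho=\rho$ for all initial guesses.*

Condition (2.8) is equivalent to $\theta_+\le(1-\sqrt\delta)/(1+\sqrt\delta)$. The next theorem, proved in section 3, shows that it cannot be relaxed.

**Theorem 2.3.** *Let $\delta_g=0$ and suppose that* (2.8) *fails. Then there is a problem satisfying* (A1) *and* (A2) *for which Algorithm 2.1 admits unbounded sequences starting arbitrarily close to the solution. One can require either of the following:*

(i) *$n=m=1$, and $F$ is piecewise linear with one kink;*

(ii) *$m=1$, $F$ is $C^\infty$ away from $x$, and each $x_{i+1}$ minimizes $G_i$ on the line through $x_i$ and $x_{i+1}$.*

For $\delta_g=0$, condition (2.9) follows from (2.8). Hence (2.8) is then necessary and sufficient for local convergence on all problems satisfying (A1) and (A2). For $\gamma=0$ it reduces to (1.2).

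*Remark* 2.1. For $\theta=1/2$ and $\gamma=\delta_g=0$, the threshold is $\delta=1/9$ and $\rho^2=1-4/(9\kappa)$. The rate thus has the order of steepest descent for a linear problem with condition number $\kappa$. For $\theta=1/2$ and $\gamma=1/4$ the threshold is $1/25$. Every $\delta<1$ is admissible if the damping is strong enough.

*Remark* 2.2. Condition (2.8) does not involve the problem, but $C$, $\varepsilon$, and the work needed to achieve (2.4) do. As in [8], [9], the tolerances describe a class of inner solvers, and sharpness refers to that whole class. A particular solver may do better.

### 2.4. An analysis of the convergence of Algorithm 2.1.

Throughout this subsection we assume the hypotheses of Theorem 2.2. Squaring (2.5) and using $\|d_i\|_H\le(1+\delta_g)\|g_i\|_{H^{-1}}$, we get

$$2(g_i,d_i)\ge\|d_i\|_H^2+(1-\delta_g^2)\|g_i\|_{H^{-1}}^2\ge\frac{2\|d_i\|_H^2}{1+\delta_g}.$$

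Also $\|d_i\|_H\ge(1-\delta_g)\|g_i\|_{H^{-1}}$. Thus $d_i=0$ only if $g_i=0$, and

$$\frac{\|d_i\|_H^2}{1+\delta_g}\le(g_i,d_i)\le\frac{\|d_i\|_H^2}{1-\delta_g}. \tag{2.11}$$

By (2.6), the step length $\alpha_i=\theta\tau_i$ satisfies

$$\alpha_i(K_id_i,d_i)=\theta_i(g_i,d_i)\quad\text{for some }\theta_i\in[\theta_-,\theta_+], \tag{2.12}$$

where $K_i=B^tA_{i+1}^{-1}B$.

We first study the iteration with $J$ replaced by its homogeneous limit $j$. Put

$$\Gamma(u,e)=2j(u)+2j^*(Be)-2(Be,u)\ge0 .$$

A finite or infinite sequence $\{u_i,e_i\}$ is called a *model sequence* if each of its steps satisfies

$$\Gamma(u_{i+1},e_i)\le\delta^2\Gamma(u_i,e_i),\qquad e_{i+1}=e_i-s_i,\qquad s_i=\alpha_id_i, \tag{2.13}$$

together with (2.5) and (2.12), where now

$$g_i=B^tu_{i+1},\qquad K_i=B^tV_i^{-1}B,\qquad V_i\in\partial F(x),\qquad V_iu_{i+1}=\nabla j(u_{i+1}).$$

For such a sequence we write

$$a_i=\sqrt{2j(u_{i+1})},\qquad b_i=\sqrt{2j^*(Be_i)},\qquad c_i=(g_i,e_i),\qquad D_i=\sqrt{\Gamma(u_{i+1},e_i)} .$$

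Then $D_i^2=a_i^2+b_i^2-2c_i$. Since $c_i\le a_ib_i$ by (2.3),

$$|a_i-b_i|\le D_i. \tag{2.14}$$

The next lemma bounds the step independently of the choice of $V_i$.

**Lemma 2.4.** *In a model sequence,*

$$0\le(g_i,s_i)\le\theta_+a_i^2,\qquad\|s_i\|_H\le\frac{\theta_+a_i}{\sqrt\lambda},\qquad\|g_i\|_{H^{-1}}\le\sqrt\Lambda\,a_i .$$

*If $g_i\ne0$, then $\alpha_i\ge\theta_-/((1+\delta_g)\Lambda)$.*

*Proof.* We may assume $g_i\neq0$. For every $v\in R^m$,

$$(g_i,v)^2=(u_{i+1},Bv)^2\le(V_iu_{i+1},u_{i+1})\,(K_iv,v)=a_i^2(K_iv,v).$$

With (2.1), this gives the bound on $g_i$. Taking $v=d_i$ and using (2.12), we obtain

$$(g_i,s_i)=\theta_i\frac{(g_i,d_i)^2}{(K_id_i,d_i)}\le\theta_+a_i^2,\qquad\lambda\|s_i\|_H^2\le(K_is_i,s_i)=\theta_i(g_i,s_i)\le\theta_+^2a_i^2 .$$

The bound on $\alpha_i$ follows from (2.1), (2.11), and (2.12). □

Call the index $i$ *regular* if $D_i\le qb_i$. This means that the inner error is small compared with the outer error. We shall repeatedly use the identity $\theta_+=(1-q)/(1+q)$.

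**Lemma 2.5.** *If $i$ is regular, then $\|e_{i+1}\|_H\le\rho\|e_i\|_H$, and $i+1$ is regular whenever $D_{i+1}$ is defined.*

*Proof.* If $b_i=0$, then $e_i$, $u_{i+1}$, $e_{i+1}$, and $D_{i+1}$ all vanish. So let $b_i>0$. By (2.14), $0<a_i\le(1+q)b_i$, and regularity gives

$$2c_i\ge a_i^2+(1-q^2)b_i^2\ge(1+\theta_+)a_i^2. \tag{2.15}$$

In particular $g_i\ne0$. Put $c_i'=(Be_{i+1},u_{i+1})=c_i-(g_i,s_i)$. By Lemma 2.4 and (2.15),

$$c_i'\ge\frac{1-\theta_+}{2}\,a_i^2=\frac{q}{1+q}\,a_i^2 .$$

On the other hand $c_i'\le a_ib_{i+1}$ by (2.3). Hence $a_i\le(1+q)b_{i+1}/q$, and

$$\Gamma(u_{i+1},e_{i+1})=a_i^2-2c_i'+b_{i+1}^2\le\theta_+a_i^2+b_{i+1}^2\le\Big(\frac{1-q^2}{q^2}+1\Big)b_{i+1}^2=\frac{b_{i+1}^2}{q^2}.$$

By (2.13) and (2.8), $D_{i+1}\le\delta b_{i+1}/q\le qb_{i+1}$.

To prove the contraction, note that (2.5), (2.3), (2.11), and Lemma 2.4 imply

$$(He_i,d_i)\ge c_i-\delta_g\sqrt\kappa\,a_ib_i,\qquad\|s_i\|_H^2\le\alpha_i(1+\delta_g)\theta_+a_i^2 .$$

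Combining these with the first inequality in (2.15) yields

$$\|e_{i+1}\|_H^2\le\|e_i\|_H^2-\alpha_i\Big[\big(1-(1+\delta_g)\theta_+\big)a_i^2-2\delta_g\sqrt\kappa\,a_ib_i+(1-q^2)b_i^2\Big].$$

As a function of $a_i$, the bracket has minimum $\sigma b_i^2\ge\sigma\lambda\|e_i\|_H^2$. The lower bound on $\alpha_i$ completes the proof. □

The argument needs no upper bound on $b_{i+1}/b_i$, which is why the jump of the Jacobian does not enter (2.8). At indices that are not regular, $\|e_i\|_H$ may increase. There we use instead the quantity

$$X_i=2j(u_i)-2(Be_i,u_i)=\Gamma(u_i,e_i)-b_i^2 .$$

**Lemma 2.6.** *If $i$ is not regular, then $(1-q^2)D_i^2\le q^4X_i$ and $X_{i+1}\le q^2X_i$.*

*Proof.* Put $z=D_i/q$, so that $z>b_i$. By (2.13) and $\delta\le q^2$,

$$q^2X_i\ge z^2-q^2b_i^2. \tag{2.16}$$

The first assertion follows because $b_i<z$. By Lemma 2.4 and (2.14),

$$X_{i+1}=a_i^2-2c_i+2(g_i,s_i)\le q^2z^2-b_i^2+2\theta_+(b_i+qz)^2 .$$

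Since $z>b_i$ and $q<1$, we have $b_i+qz\le(1+q)(b_i+z)/2$. Therefore

$$2\theta_+(b_i+qz)^2\le\tfrac12(1-q^2)(b_i+z)^2\le(1-q^2)(b_i^2+z^2).$$

Thus $X_{i+1}\le z^2-q^2b_i^2$, and (2.16) gives the second assertion. □

**Lemma 2.7.** *There is a constant $C_0$ such that every model sequence satisfies*

$$\|u_i\|+\|e_i\|_H\le C_0\,\rho^i\big(\|u_0\|+\|e_0\|_H\big).$$

*Proof.* By scaling we may assume $\|u_0\|+\|e_0\|_H\le1$. Below, $C$ denotes constants independent of the sequence and of the index. We have $X_0\le C$. Let $k$ be the first regular index, or $k=\infty$ if there is none.

For $i<k$, Lemma 2.6 gives $D_i\le Cq^i$. Then $b_i<D_i/q$ and (2.14) give $a_i+b_i\le Cq^i$. By Lemmas 2.1 and 2.4,

$$\|u_{i+1}\|+\|e_{i+1}\|_H\le\frac{a_i}{\sqrt\mu}+\frac{b_i+\theta_+a_i}{\sqrt\lambda}\le Cq^i .$$

Hence $\|u_i\|+\|e_i\|_H\le Cq^i$ for all $i\le k$.

For $i\ge k$, Lemma 2.5 gives $\|e_i\|_H\le\rho^{i-k}\|e_k\|_H$, and

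$$\sqrt\mu\,\|u_{i+1}\|\le a_i\le2b_i\le2\sqrt\Lambda\,\|e_i\|_H .$$

Finally $q\le\rho$, because $\sigma\le1-q^2$, $\theta_-<1$, and $\kappa\ge1$. The lemma follows. □

*Proof of Theorem* 2.2. We first bound a single step. The minimizer $x_i^*$ of $G_i$ satisfies $F(x_i^*)-F(x)=B(y-y_i)$, so $\|x_i^*-x\|\le\|B(y-y_i)\|/\mu$. By (2.4), $\mu\|x_{i+1}-x_i^*\|^2\le L\|x_i-x_i^*\|^2$. By (2.11), (2.12), and $K_i\ge B^tB/L$, the step lengths $\alpha_i$ are uniformly bounded. Hence there is $C_1\ge1$ such that all steps of the algorithm satisfy

$$E_{i+1}\le C_1E_i. \tag{2.17}$$

Choose an integer $T$ with $C_0\rho^T<\hat\rho^{\,T}$. We claim that there is $\varepsilon>0$ such that

$$E_0\le\varepsilon\quad\Longrightarrow\quad E_T\le\hat\rho^{\,T}E_0. \tag{2.18}$$

Otherwise there is a sequence of runs of length $T$ with $t=E_0\to0$, $t>0$, and $E_T>\hat\rho^{\,T}t$. For each run set

$$u_i^{(t)}=(x_i-x)/t,\qquad e_i^{(t)}=(y-y_i)/t .$$

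Since $f=F(x)+By$, we have for every $u$

$$G_i(x+tu)-\min G_i=t^2\big[j_t(u)+j_t^*(Be_i^{(t)})-(Be_i^{(t)},u)\big]. \tag{2.19}$$

By (2.17), the quantities $u_i^{(t)}$, $e_i^{(t)}$, $d_i/t$, $\alpha_i$, $\theta_i$, and $A_{i+1}$ in these $T$ steps are bounded. Pass to a subsequence along which all of them converge.

By (2.19) and Lemma 2.1, condition (2.4) becomes the inequality in (2.13). By (2.2), the limit $V_i$ of $A_{i+1}$ lies in $\partial F(x)$ and satisfies $V_iu_{i+1}=\nabla j(u_{i+1})$. Conditions (2.5) and (2.12) pass to the limit as well. We obtain a model sequence with $\|u_0\|+\|e_0\|_H=1$ and $\|u_T\|+\|e_T\|_H\ge\hat\rho^{\,T}$. This contradicts Lemma 2.7 and proves (2.18).

Applying (2.18) to successive blocks of $T$ steps, and (2.17) within each block, we obtain (2.10) with $C=(C_1/\hat\rho)^T$.

In the homogeneous case, $j_t=j$ and $\partial F(x+tu)=\partial F(x+u)$ for all $t>0$. By (2.2) and (2.19), the errors $\{x_i-x,\,y-y_i\}$ then form a model sequence themselves, and Lemma 2.7 applies directly. □

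## 3. Sharpness of the inner tolerance.

In this section we prove Theorem 2.3. In all our examples $f=0$, $g=0$, and $F$ is positively homogeneous. The solution is then $\{0,0\}$, and any run can be scaled to start arbitrarily close to it. We write $e_i=-y_i$.

Suppose that (2.8) fails, and put $\vartheta=\min(\theta_+,1)$. The choice $w_i=(\theta/\vartheta)A_{i+1}^{-1}Bd_i$ satisfies (2.6) and gives $\theta_i=\vartheta$ in (2.12). We use it throughout. We can also fix $\delta_1\in(0,\delta)$ such that

$$\vartheta>\frac{1-\sqrt{\delta_1}}{1+\sqrt{\delta_1}}. \tag{3.1}$$

### 3.1. A scalar problem with one kink.

*Proof of Theorem* 2.3(i). Let $B=H=1$ and

$$F(\xi)=\xi\quad(\xi\ge0),\qquad F(\xi)=r\xi\quad(\xi<0),\qquad J(\xi)=\tfrac12\,\xi F(\xi),$$

where $r>1$ will be chosen later. For $x_{i+1}\ne0$, Step 2 reads $e_{i+1}=e_i-\vartheta F(x_{i+1})$. For $e_i,\xi\ge0$ we have $G_i(\xi)-\min G_i=(\xi-e_i)^2/2$.

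Start with $x_0=0$ and $e_0=1$, and solve the first inner problem exactly. Then $x_1=1$ and $e_1=1-\vartheta$. As long as $e_i>0$, take

$$x_{i+1}=e_i+\delta_1(x_i-e_i).$$

This satisfies (2.4), and $x_i>x_{i+1}>e_i$ by induction. Eliminating $x_i=(e_{i-1}-e_i)/\vartheta$ gives

$$e_{i+1}=\big(1+\delta_1-\vartheta(1-\delta_1)\big)e_i-\delta_1e_{i-1}.$$

By (3.1), the first coefficient lies in $(0,2\sqrt{\delta_1})$. The characteristic roots are therefore not real, and there is a first index $k\ge1$ with $e_k\le0$.

Replace $x_k$ by $e_{k-1}/\vartheta$. This number lies between $e_{k-1}$ and the former $x_k$, so (2.4) still holds, and now $e_k=0$. If $k\ge2$, then $\vartheta<1$, and we have

$$0<x_{i+1}-e_i\le\delta_1(x_i-e_i),\qquad1\le i<k. \tag{3.2}$$

None of these numbers depends on $r$.

Since $G_k=J$, the choice $x_{k+1}=-\delta_1x_k/\sqrt r$ reduces the energy error by the factor $\delta_1^2$. It gives

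$$e_{k+1}=\vartheta\delta_1\sqrt r\,x_k=\delta_1\sqrt r\,e_{k-1}=:R .$$

Take $r$ so large that $R>1$. If the next inner problem is solved exactly, the same $k+1$ steps can be repeated with all quantities multiplied by $R$. The resulting sequence is unbounded. □

*Remark* 3.1. Let $\theta=1/2$ and $\delta=\gamma=1/4$, values that are safe for all linear problems [8]. Then $\vartheta=2/3$, and the construction with $\delta_1=1/4$ gives

$$(x_1,x_2,x_3)=\Big(1,\ \frac12,\ -\frac1{8\sqrt r}\Big),\qquad(e_0,e_1,e_2,e_3)=\Big(1,\ \frac13,\ 0,\ \frac{\sqrt r}{12}\Big).$$

So the algorithm can diverge whenever $r>144$.

### 3.2. Inner iterations with exact line searches.

An exact line search would solve the scalar inner problem in one step. To prove part (ii), we reproduce the same multipliers in a higher dimension, using the following interpolation lemma.

**Lemma 3.1.** *For $1\le i\le M$, let $z_i\in R^n\setminus\{0\}$ and let $V_i$ be SPD. Put $p_i=V_iz_i$ and $a_i=(p_i,z_i)^{1/2}$, and suppose that*

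$$(p_i,z_l)<a_ia_l\qquad\text{for }i\ne l. \tag{3.3}$$

*Then there is a function $\tilde J$, positively homogeneous of degree two and $C^\infty$ away from $0$, such that $\nabla\tilde J$ satisfies* (A1) *and* (A2) *at $0$, and*

$$2\tilde J(z_i)=a_i^2,\qquad\nabla\tilde J(z_i)=p_i,\qquad\nabla^2\tilde J(z_i)=V_i .$$

*Proof.* By scaling we may assume $a_i=1$. Put $\ell_i(u)=(p_i,u)$ and $Q_i(u)=(V_iu,u)-\ell_i(u)^2$. The form $Q_i$ is positive semidefinite, and its kernel is spanned by $z_i$. For $0<\nu<1$ define

$$N_0(u)=\nu\|u\|,\qquad N_i=(1-\nu)\ell_i+\big(\nu^2\ell_i^2+\nu Q_i\big)^{1/2}\quad(1\le i\le M).$$

Each of these functions is a linear function plus a Euclidean norm. Its Hessian at $u\ne0$ is thus positive semidefinite, with kernel spanned by $u$. Expanding the square root gives

$$N_i(z_i)=1,\qquad N_i(u)^2=(V_iu,u)+O(\|u-z_i\|^4)\quad\text{as }u\to z_i. \tag{3.4}$$

As $\nu\to0$ we have $N_0\to0$ and $N_i\to\ell_i$. By (3.3), we can fix $\nu$ and $c\in(0,1)$ such that $N_l(z_i)<c$ for all $l\ne i$, including $l=0$.

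Let $\chi$ be a $C^\infty$ convex function that vanishes on $(-\infty,c]$, with $\chi'>0$ on $(c,\infty)$ and $\chi(1)=1$. Put $\Phi=\sum_{l=0}^M\chi(N_l)$. The set $\{\Phi\le1\}$ is compact and convex, with $0$ in its interior. At each boundary point $u$,

$$(\nabla\Phi,u)=\sum_l\chi'(N_l)N_l>0,\qquad\nabla^2\Phi\ge\sum_l\chi'(N_l)\nabla^2N_l,$$

so $\nabla^2\Phi$ is positive definite on the tangent space. The Minkowski functional $N$ of this set is therefore smooth away from $0$, and $\tilde J=N^2/2$ has a positive definite Hessian there.

This Hessian is homogeneous of degree zero, so it is uniformly bounded and uniformly positive definite. This gives (A1), and Euler's identity gives (A2). Near $z_i$ we have $\Phi=\chi(N_i)$ and hence $N=N_i$. The interpolation conditions follow from (3.4). □

*Proof of Theorem* 2.3(ii). Keep $F$, $J$, $x_1,\dots,x_{k+1}$, and $e_0,\dots,e_{k+1}$ from section 3.1. Let $n=k+1$ and $H=1$, and let $B$ be the first unit vector of $R^n$. For a small $\epsilon>0$ put $z_1=p_1=B$, $a_1=1$, $V_1=I$, and

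$$z_i=x_iB+(\text{the }i\text{th unit vector}),\qquad a_i=(1+\epsilon)\sqrt{2J(x_i)},\qquad2\le i\le n .$$

The $z_i$ form a basis. For $i\ge2$ we can therefore define $p_i$ by

$$(p_i,z_i)=a_i^2,\qquad(p_i,z_{i-1})=a_i^2+e_{i-1}(x_{i-1}-x_i),\qquad(p_i,z_l)=0\ \text{ otherwise}.$$

Then

$$(p_i-e_{i-1}B,\ z_i-z_{i-1})=0. \tag{3.5}$$

We check (3.3). First, $(p_1,z_l)=x_l<a_l$ for $l\ge2$. It remains to show $(p_i,z_{i-1})<a_ia_{i-1}$, and by continuity it suffices to do so at $\epsilon=0$. For $2\le i\le k$ the inequality reads $(x_i-e_{i-1})(x_{i-1}-x_i)>0$, which follows from (3.2). For $i=k+1$ it reads $\delta_1<1$.

For $i\ge2$ the vector $p_i$ is not a multiple of $B$. Otherwise (3.5) would force $p_i=e_{i-1}B$, contradicting $a_i^2>e_{i-1}x_i$. Let $P_i$ be the orthogonal projector onto $p_i^\perp$, and define

$$V_i^{-1}=a_i^{-2}z_iz_i^t+\beta_iP_i,\qquad\beta_i>0 .$$

Then $V_i$ is SPD and $V_iz_i=p_i$. Since $P_iB\ne0$ and $x_i^2/a_i^2<1/F'(x_i)$, we can choose $\beta_i$ so that $B^tV_i^{-1}B=1/F'(x_i)$.

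Take $\tilde J$ from Lemma 3.1 as the objective, and use $z_1,\dots,z_{k+1}$ as the primal iterates. Since $B^tz_i=x_i$ and the Schur complements agree with the scalar ones, Step 2 produces the same multipliers as before.

For $e\ge0$, the function $\tilde J(\xi)-e(B,\xi)$ has minimizer $ez_1$ and minimum $-e^2/2$. Its energy error at $z_l$ is $(a_l^2-2ex_l+e^2)/2$, which tends to the scalar energy error as $\epsilon\to0$. For $1\le i\le k$, the scalar run satisfies (2.4) strictly, because $\delta_1<\delta$. So the new run satisfies (2.4) for small $\epsilon$.

By (3.5), each $z_i$ with $i\ge2$ minimizes the inner objective on the line through $z_{i-1}$ and $z_i$. The iterate $z_1$ is an exact minimizer. Repeating the cycle with the factor $R>1$ completes the proof. □

*Remark* 3.2. Every descent direction equals $-\hat A_i^{-1}\nabla G_i(x_i)$ for some SPD matrix $\hat A_i$. Each inner solve above is thus one step of Algorithm 3.2 of [9] with a suitable preconditioner.

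## 4. Examples on the remaining assumptions.

We give two piecewise linear examples, valid for every $\theta\in(0,1]$. In both, $\gamma=0$, $f=0$, $g=0$, and $F$ is differentiable at every iterate $x_{i+1}$.

### 4.1. The accuracy of the preconditioner.

Let $n=m=2$ and $B=I$. Choose $r>2/\theta$ and $\psi\in(0,\pi/2)$ such that

$$(2-\theta)\tan^2\psi<\theta-2/r. \tag{4.1}$$

Let $\Pi$ be the Euclidean projection onto the cone $\{|\xi_2|\le\xi_1\tan\psi\}$, and put

$$F(\xi)=\xi+(r-1)(\xi-\Pi\xi),\qquad F^{-1}(e)=\Pi e+r^{-1}(e-\Pi e).$$

Thus $J$ is $\|\xi\|^2/2$ plus a quadratic penalty on the distance to the cone.

Let $v_1=(\cos\psi,\sin\psi)^t$ and $v_2=(-\sin\psi,\cos\psi)^t$. In the open sector between these vectors, $F^{-1}$ is the matrix $S=v_1v_1^t+r^{-1}v_2v_2^t$, with entries

$$S_{12}=(1-r^{-1})\sin\psi\cos\psi,\qquad S_{22}=\sin^2\psi+r^{-1}\cos^2\psi .$$

Take

$$e_0=(1,\omega)^t,\qquad\omega=\frac{\theta S_{12}}{(2-\theta)S_{22}}.$$

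By (4.1), $\omega>\tan\psi$, so $e_0$ lies in this sector. Solve Step 1 exactly. Then $K_0=S$ and $g_0=Se_0=(\eta_1,\eta_2)^t$, with $\eta_2=2S_{22}\omega/\theta>0$. If $d_0$ is a positive multiple of $(0,1)^t$, then

$$e_1=e_0-(0,\ \theta\eta_2/S_{22})^t=(1,-\omega)^t .$$

By symmetry the next step can return to $e_0$, and the algorithm cycles. It remains to see when (2.5) allows such a direction.

*A fixed preconditioner.* Let $H=\mathrm{diag}(h,1)$ with $h\ge1$. The set $\partial F(0)$ contains $I$ and $rI$, and all its elements lie between them. Hence $\kappa=rh$. The direction $d_0=(0,\eta_2)^t$ satisfies (2.5) whenever

$$\delta_g\ge\frac{|\eta_1|}{\eta_2\sqrt h}=\frac{\sqrt r\,|\eta_1|}{\eta_2}\,\kappa^{-1/2}.$$

The constant does not depend on $h$, which is arbitrary. Therefore the order $\kappa^{-1/2}$ in (2.9) is optimal. We do not claim that the constant in (2.9) is optimal.

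*A variable preconditioner.* Suppose that $H$ in (2.5) is replaced by the exact local Schur complement $K_i$. For $d_0=(0,\eta_2/S_{22})^t$,

$$\|d_0-S^{-1}g_0\|_S^2=\frac{\det S}{S_{22}}\le\frac1{r\sin^2\psi},\qquad\|S^{-1}g_0\|_S^2\ge(e_0,v_1)^2\ge\cos^2\psi .$$

Fixing $\psi$ and letting $r\to\infty$, we obtain cycles for every $\delta_g>0$. So even this ideal preconditioner does not restore a problem-independent tolerance.

In particular, the local convergence theorem [9, Theorem 3.2], which allows any $\delta_g<1$, does not extend to semismooth $F$ without the Lipschitz condition [9, (3.16)].

### 4.2. The residual test.

Let $n=2$, $m=1$, $B=(1,0)^t$, $H=1$, and $\delta_g=0$. With $v=(1,N)^t$ and $N>0$, put

$$F(\xi)=\xi-\frac{\max\{(v,\xi),0\}}{1+\|v\|^2}\,v,\qquad F^{-1}(p)=p+\max\{(v,p),0\}\,v .$$

Then (A1) and (A2) hold. We replace (2.4) by (2.7) with $A=I\in\partial F(0)$. This matrix is also the Jacobian at each exact inner solution $(-y_i,0)^t$ with $y_i>0$.

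Start with $x_0=0$ and $y_0>0$, and define $x_{i+1}$ by $F(x_{i+1})=y_i(-1,3/N)^t$. Then

$$x_{i+1}=y_i(1,\ 2N+3/N)^t,\qquad g_i=y_i,\qquad K_i=B^t(I+vv^t)B=2 .$$

Hence $y_{i+1}=(1+\theta/2)y_i$, and the sequence is unbounded.

The residual on the left of (2.7) has norm $3y_i/N$. The residual on the right has norm $y_0$ for $i=0$. For $i\ge1$ its first component is $y_i-y_{i-1}\ge\theta y_i/3$. So (2.7) holds at every step if $N\ge9/(\theta\delta_0)$. Consequently no $\delta_0>0$ is sufficient for all semismooth problems, whereas the energy test (2.4) has the positive threshold (2.8) whenever $\theta_+<1$.
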